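# Networked Gradient Methods with Fixed Parameters and Zero Convergence Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best convergence factor that gradient iterations with fixed, real, local parameters can attain in separable networked optimization, when the network and the Hessian at the optimum are known. For the weighted gradient method under a budget constraint, with weights that may be negative and nonsymmetric, the best factor is zero on every connected network without a bridge. Every such network of $n$ nodes therefore has one fixed weight matrix that computes exact averages in $n-1$ iterations. This determines the value of the fastest linear averaging problem of Xiao and Boyd on these networks. Conversely, subdividing a bridge sufficiently often makes every choice of weights slow. One step of memory removes the obstruction: for any independent linear constraints, the dual heavy-ball method has zero factor for some choice of one step-size and one momentum parameter per constraint. With zero factor, quadratic problems are solved in finitely many iterations, and other smooth strongly convex problems converge locally at a superlinear rate. These are existence results, and we do not bound the parameters or the transients.

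## I. Introduction

Resource allocation [2], [3], distributed averaging [4] and congestion control [5] are commonly handled by very simple iterations. Every node repeats the same update, combining the gradients of its neighbors with constant coefficients. The designer only chooses the coefficients, and the basic question is how fast the best choice can be.

Xiao and Boyd [4] posed this question for averaging, as the minimization of a spectral radius over all weight matrices compatible with the graph. The problem is not convex, and they solved its restriction to symmetric matrices. Ghadimi, Shames and Johansson [1] added Polyak's momentum term [6], and optimized symmetric weights jointly with one network-wide step-size and one network-wide momentum parameter. On a ring of $n$ nodes, these designs have factors $1-\Theta(n^{-2})$ and $1-\Theta(n^{-1})$. Olshevsky [7] later obtained $1-\Omega(n^{-1})$ with momentum on every connected graph.

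Exact averaging in finite time is possible with other kinds of algorithm. One can change the weights at every iteration [8], [9], store and filter a long history [10], or pass directed messages along a tree [11]. Fixed nonsymmetric weights can give an arbitrarily small factor if the limit need not be the average [12], and nonreversibility speeds up some Markov chains [13]. On a line, however, memoryless time-invariant averaging needs order $n^2$ iterations [14].

This paper keeps the simple iterations and drops only the requirements that weights be symmetric and that step-sizes be shared. It has three results.

First, on every connected graph without a bridge, the weighted gradient method can be given any real characteristic polynomial. Its best factor is thus zero, without memory, even on a ring.

Second, we extend the obstruction of [14] for linear iterations from lines to long chains of bridges. It follows that a connected graph is bridgeless exactly when all its subdivisions admit finite-time averaging with fixed weights.

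Third, the heavy-ball method with coordinate-wise parameters can be given any real characteristic polynomial, whatever the positive definite Hessian. This yields zero factor for every connected network and every full-rank constraint matrix.

The closest mathematical work concerns inverse eigenvalue problems. Friedland [15] assigned the spectrum of a matrix with nonzero principal minors by a *complex* diagonal scaling. Ravi, Rosenthal and Wang [16] studied decentralized pole placement for generic systems, and Eremenko and Gabrielov [17] used signed degrees for real pole placement. Our third result uses a degree argument of this kind. The first starts from the nilpotent-Jacobian method of Drew et al. [18]. One of its lemmas uses a triangular array that is familiar from the work of Givental [19] and Rietsch [20] on the Toda lattice.

Sections II and III give the setting and background. Sections IV and V state the results without and with momentum. Section VI discusses sensitivity, Section VII gives applications, and Section VIII concludes. The theorems are proved in the appendix.

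## II. Assumptions and problem formulation

The nodes of a connected simple undirected graph $\mathcal G$ with $n$ nodes solve

$$
\text{minimize } f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to } Ax=b, \tag{1}
$$

where $A\in\mathbf R^{s\times n}$ has full row rank.

**Assumption 1.** Each $f_i:\mathbf R\to\mathbf R$ has a continuous second derivative that lies between two positive constants.

Let $x^\star$ be the solution and let $H=\nabla^2f(x^\star)$, a positive diagonal matrix. As in the optimal designs of [1, Theorem 1 and Proposition 3], the parameters may depend on $\mathcal G$, $A$ and $H$. For averaging, $H=I$, and only the graph is needed.

A *bridge* is an edge whose removal disconnects the graph. A *subdivision* is obtained by replacing edges with paths.

## III. Background on convergence factors

The *convergence factor* of a time-invariant iteration is the spectral radius of its Jacobian $\Gamma$ at the solution. For a method that maintains feasibility, $\Gamma$ is restricted to feasible directions. Let $e(k)$ denote the error in the full state of the iteration.

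**Proposition 1.** *Suppose that a continuously differentiable iteration with an $N$-dimensional state has factor zero. If it is affine, then $e(N)=0$ from every starting point. In general it converges locally, with $\|e(k+N)\|=o(\|e(k)\|)$. If its Jacobian is locally Lipschitz, then $\|e(k+N)\|=O(\|e(k)\|^2)$.*

Indeed, the $N$-fold iterate has Jacobian $\Gamma^N=0$. The iterations below are affine for quadratic losses, and have locally Lipschitz Jacobians when the $f_i''$ are locally Lipschitz.

## IV. A weighted gradient method with zero convergence factor

Consider the budget constraint $\mathbf 1^\top x=x_{\rm tot}$ and the iteration

$$
x(k+1)=x(k)-W\nabla f(x(k)), \tag{2}
$$

started at a feasible point. The admissible weights form the real vector space

$$
\mathcal W(\mathcal G)=\{W:\ W\mathbf 1=0,\ \mathbf 1^\top W=0,\ W_{ij}=0\text{ for nonadjacent }i\ne j\}.
$$

All iterates are feasible, and $\Gamma$ is the restriction of $I-WH$ to $\mathbf 1^\perp$.

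If $W$ is symmetric, then $\Gamma$ is diagonalizable. Factor zero then forces $\Gamma=0$, which is possible only on the complete graph.

### A. Networks without bridges

**Theorem 1.** *Let $\mathcal G$ be connected and bridgeless with $n\ge3$, and let $H$ be any positive diagonal matrix. Every real monic polynomial of degree $n-1$ is the characteristic polynomial of $\Gamma$ for some $W\in\mathcal W(\mathcal G)$. In particular, the minimal convergence factor of (2) is zero, and it is attained.*

**Example 1.** On the ring of four nodes, take $H=I$, $c=1/\sqrt2$ and

$$
I-W=\begin{bmatrix}
\frac12&1+c&0&-\frac12-c\\
1-c&0&c&0\\
0&-c&0&1+c\\
-\frac12+c&0&1-c&\frac12
\end{bmatrix}.
$$

Rows and columns sum to one, and the first three powers have trace one. The eigenvalues are therefore $1,0,0,0$, and $(I-W)^3=\mathbf 1\mathbf 1^\top/4$.

The antisymmetric part of an admissible $W$ is a circulation on $\mathcal G$. The proof builds the graph by attaching one path at a time, and uses the new cycle to carry a new circulation.

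### B. The effect of bridges

No circulation crosses a bridge, so the two weights on a bridge must be equal. The rest of the network can compensate for only a limited number of such edges.

**Theorem 2.** *Let $H=I$. Suppose that $\mathcal G$ contains a path of $\ell$ nodes of degree two, all of whose incident edges are bridges. Put $n_0=n-\ell$ and assume $\ell>3n_0+8$. For every $W\in\mathcal W(\mathcal G)$, the convergence factor $q$ of (2) satisfies*

$$
q\ge 1-30\left\lfloor\frac{\ell-1}{3n_0+8}\right\rfloor^{-2}.
$$

Subdividing one bridge increases $\ell$ and leaves $n_0$ fixed. Subdivisions of a bridgeless graph are bridgeless. The two theorems thus give a characterization.

**Corollary 1.** *A connected graph with at least two nodes is bridgeless if and only if every subdivision of it admits weights for which (2), with $H=I$, has factor zero.*

## V. A multi-step dual ascent method

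A common momentum parameter $\beta$ cannot improve a positive factor to zero. The eigenvalues of the heavy-ball iteration come in pairs with product $\beta$, so its factor is at least $\sqrt{|\beta|}$. Local momentum parameters behave differently.

**Theorem 3.** *Let $Q\in\mathbf R^{s\times s}$ be symmetric positive definite. For every real monic polynomial $P$ of degree $2s$, there are real diagonal matrices $\alpha,\beta$ such that the iteration*

$$
y(k+1)=y(k)-\alpha Qy(k)+\beta\,(y(k)-y(k-1)) \tag{3}
$$

*has characteristic polynomial $P$. In particular, it can be given factor zero.*

**Example 2.** For $Q=\begin{bmatrix}1&r\\r&1\end{bmatrix}$ with $|r|<1$, the choice $\alpha=\operatorname{diag}(\frac1{1-r^2},1)$ and $\beta=\operatorname{diag}(\frac{r^2}{1-r^2},0)$ gives $P(z)=z^4$.

To apply the theorem to (1), let $x(\lambda)$ minimize $f(x)+\lambda^\top Ax$, and update the multiplier of constraint $j$ by

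$$
\lambda_j(k+1)=\lambda_j(k)+\alpha_j\,[Ax(\lambda(k))-b]_j+\beta_j\,(\lambda_j(k)-\lambda_j(k-1)). \tag{4}
$$

This uses the same messages and memory as the dual method of [1]. Its linearization is (3) with $Q=AH^{-1}A^\top$.

**Corollary 2.** *Under Assumption 1, for every $A$ of full row rank there are real $\alpha_j,\beta_j$ for which (4) has factor zero. For quadratic losses it then reaches the solution within $2s$ iterations.*

## VI. Robustness analysis

Factor zero requires exact data. Suppose that errors in $H$ or in the parameters change a nilpotent $N\times N$ Jacobian $\Gamma$ by $\Delta$, with $\|\Delta\|\le\delta\le1$. Telescoping gives

$$
\|(\Gamma+\Delta)^N\|\le N\delta(1+\|\Gamma\|)^{N-1},
$$

so the perturbed factor is $O(\delta^{1/N})$. Theorems 1 and 3 also allow distinct eigenvalues of modulus at most any prescribed $q>0$. Simple eigenvalues depend smoothly on the matrix, so the perturbed factor is then at most $q+O(\delta)$.

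The constants in both estimates depend on the design. Our proofs give no useful bound on $\|\Gamma\|$ and no efficient way to compute the parameters. We therefore make no claim of practical superiority over the tuning in [1].

## VII. Applications

### A. Resource allocation

On a bridgeless network, Theorem 1 gives fixed weights for which the method of [2], [3] solves a quadratic allocation problem in $n-1$ iterations.

On an arbitrary connected network, let $B$ be the node-edge incidence matrix of a spanning tree, and let each tree edge remember its last transfer:

$$
\varphi(k+1)=\beta\varphi(k)-\alpha B^\top\nabla f(x(k)),\qquad x(k+1)=x(k)+B\varphi(k+1).
$$

The budget is preserved, and the linearization is (3) with $Q=B^\top HB$. Suitable edge parameters thus solve quadratic problems in $2(n-1)$ iterations.

### B. Distributed averaging

With $f_i(x_i)=x_i^2/2$, Theorem 1 gives $(I-W)^{n-1}=\mathbf 1\mathbf 1^\top/n$ on every connected bridgeless graph. The spectral radius problem of [4] has value zero there. The shift-register design of [1, Proposition 6] is derived from symmetric weights. Once that restriction is lifted, the best factor on these graphs needs no register.

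### C. Internet congestion control

Consider the equality-constrained model $Rx=c$ of [1], with a routing matrix $R$ of full row rank and rate limits that are inactive at the optimum. By Corollary 2, each link can be assigned two constants such that the price updates converge locally at a superlinear rate.

## VIII. Conclusions

With known $H$, fixed weights give the weighted gradient method factor zero on every connected bridgeless network. Fixed local momentum gives factor zero on every connected network and for all independent linear constraints. The positive optimal factors in earlier designs come from symmetry and shared parameters. A theory of optimal tuning without these restrictions must therefore account for transients or uncertainty. How small the transients of an exact design can be remains open.

## Appendix

### A. Proof of Theorem 1

Put $m_i=1/H_{ii}$ and $M=\operatorname{diag}(m_i)$. On any set of nodes, define

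$$
\langle x,y\rangle=\sum_i m_ix_iy_i,\qquad \bar x=\frac{\langle\mathbf 1,x\rangle}{\langle\mathbf 1,\mathbf 1\rangle},\qquad Z=\{x:\bar x=0\}.
$$

If $C$ has zero column sums, then $M^{-1}C$ maps into $Z$. Write $C_Z$ for its restriction to $Z$, and set $D_C(z)=\det(zI+C_Z)$. Then

$$
\det(zM+C)=z\,D_C(z)\det M.
$$

The map $e\mapsto He$ carries $WH$ on $\mathbf 1^\perp$ to $W_Z$. We must therefore show that $D_W$ can be any real monic polynomial of degree $n-1$.

Suppose that the kernels of $C_Z$ and its adjoint are spanned by nonzero vectors $u$ and $v$. Then $\operatorname{adj}C_Z=\kappa\,u\langle v,\cdot\rangle$ with $\kappa\ne0$, and

$$
D_C'(0)=\kappa\langle u,v\rangle,\qquad \partial_{ij}D_C(0)=\kappa(u_i-u_j)(v_i-v_j). \tag{5}
$$

Here $\partial_{ij}$ differentiates with respect to $C$ in the direction $(e_i-e_j)(e_i-e_j)^\top$.

Call $W\in\mathcal W(\mathcal G)$ *regular* if $D_W=z^{n-1}$ and the map $W\mapsto D_W$ into the monic polynomials has surjective differential there. As in [18], one regular matrix suffices. The image then contains a neighborhood of $z^{n-1}$, and scaling $W$ scales all roots. Regularity is preserved when edges of weight zero are added.

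For regular $W$, the differential of $D_W(0)$ is nonzero, so $\operatorname{adj}W_Z\ne0$. The vectors $u,v\in Z$ are thus defined up to scale, and $Wu=W^\top v=0$. By (5),

$$
\langle u,v\rangle=0\quad\text{if }n\ge3. \tag{6}
$$

Call a node $i$ *active* if $u_iv_i\ne0$. Call a set of active nodes *separated* if both $u$ and $v$ are injective on it.

We need three lemmas. The first builds a matrix on a path, and the other two attach it to a graph.

#### 1) A nilpotent path

Let $m_1,\dots,m_N>0$ and $p\in(0,1)^{N-1}$, and put $p_0=0$, $p_N=1$. Define $T$ on $\mathbf R^N$ by

$$
(Tx)_k=J_k-J_{k-1},\qquad J_k=p_kx_k+(1-p_k)x_{k+1}. \tag{7}
$$

The values $x_0$ and $x_{N+1}$ have coefficient zero. Let $L=L(p,m)=\operatorname{diag}(m)^{-1}T$. With $g_k=x_{k+1}-x_k$,

$$
m_k(Lx)_k=(1-p_k)g_k+p_{k-1}g_{k-1}. \tag{8}
$$

The first $N-1$ rows of $L$ are thus independent, and its kernel consists of the constants. Write $\det(zI+L)=z\theta(z)$.

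**Lemma 1.** *There is a $p^*\in(0,1)^{N-1}$ at which $\theta=z^{N-1}$ and $p\mapsto\theta$ is a local diffeomorphism. Moreover, let $N\ge2$ and let $p(\delta)$ be a smooth curve with $p(0)=p^*$ and*

$$
\theta=z^{N-1}+\tau\delta z^{N-2}+O(\delta^2). \tag{9}
$$

*If $\tau\ne0$, then the derivatives $\dot p_k(0)$ are nonzero and have a common sign.*

*Proof.* The case $N=1$ is trivial. For $N=2$, the claims follow from

$$
\theta=z+p_1/m_2-(1-p_1)/m_1. \tag{10}
$$

Let $N\ge3$.

*Reduction.* Suppose that positive numbers $m^-_1,\dots,m^-_{N-1}$ satisfy

$$
m_k=(1-p_k)m^-_k+p_{k-1}m^-_{k-1},\qquad 1\le k\le N. \tag{11}
$$

Set $x^-_k=g_k/m^-_k$ and $p^-_k=p_km^-_k/m_{k+1}$. By (8),

$$
(Lx)_{k+1}=p^-_kx^-_k+(1-p^-_k)x^-_{k+1}.
$$

Hence $L$ acts on $x^-$ as $L(p^-,m^-)$, and $\theta=z\theta^-$.

The first $N-1$ equations in (11) determine $m^-$. The defect in the last equation is a smooth multiple of $\theta(0)$. To see this, let $x$ have differences $m^-$, so that $Lx=\mathbf 1+\varsigma e_N$. Write $\operatorname{adj}L=\mathbf 1\omega^\top$, where $\omega_N\ne0$. Multiplying by $\omega^\top$ gives $0=\theta(0)+\varsigma\omega_N$.

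*Existence.* Consider the triangular array of points $(i,k)$, $1\le k\le i\le N$. For $i<N$, draw a left arc from $(i,k)$ to $(i+1,k)$ and a right arc to $(i+1,k+1)$. Among the nonnegative flows from $(1,1)$ that deliver $m_k$ to $(N,k)$, minimize $\sum_e F_e\log F_e$. A positive flow exists, and the objective has slope $-\infty$ at zero, so the minimizer is positive.

The bounded faces of the array are diamonds, and the circulations around them form a basis of all circulations. Stationarity says that on each diamond

$$
F_{\rm top\to right}\,F_{\rm right\to bottom}=F_{\rm top\to left}\,F_{\rm left\to bottom}. \tag{12}
$$

Let $m^{(i)}_k$ be the flow through $(i,k)$. Let $p^{(i)}_k$ be the fraction of the flow through $(i-1,k)$ that goes right. Flow conservation is (11) with $m^-=m^{(i-1)}$, and (12) says that $(p^{(i)})^-=p^{(i-1)}$. Repeated reduction shows that $p^*=p^{(N)}$ has $\theta=z^{N-1}$.

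*Derivatives.* Take a curve satisfying (9), allowing $\tau=0$, and work modulo $\delta^2$. The reduction can be repeated down to two nodes, because the constant term of $\theta$ vanishes at each earlier stage. This gives a flow $F(\delta)$ with unchanged deliveries, in which the two top arcs carry the two final masses. It satisfies (12) on every diamond except the top one. By (10), the logarithms of the two sides of (12) differ there by $c\tau\delta$, with $c\ne0$.

Orient each diamond along its right side and against its left side. Let $h$ be the coordinate vector of the circulation $\dot F(0)$ in this basis. Differentiating gives

$$
Kh=c\tau e_{\rm top},
$$

where $K$ is the Hessian of $\sum F_e\log F_e$ in these coordinates. This matrix is positive definite and irreducible, with nonpositive off-diagonal entries. Its inverse is therefore entrywise positive.

If $\tau=0$, then $\dot F=0$ and $\dot p=0$. So $p\mapsto\theta$ has an invertible differential.

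If $\tau\ne0$, the entries of $h$ have one strict sign, say positive. At each point of row $N-1$, the flow on the right arc then has nonpositive derivative, and the flow on the left arc has nonnegative derivative. At least one of the two arcs lies on a diamond and has nonzero derivative. Thus every $\dot p_k(0)$ is negative. ∎

#### 2) Attaching a path

Let $W$ be regular on a connected graph with $n\ge2$ nodes, which we call the *core*. Attach a path $a,1,\dots,N,b$, whose $N$ interior nodes are new. We call it an *ear*. Let $\mu$ and $\nu$ be the sums of the $m_i$ over the core and over the new nodes.

Choose a core path from $b$ to $a$, and let $R=\sum(e_i-e_j)e_i^\top$, summed over its steps $i\to j$. If $a=b$, take $R=0$. Then $\mathbf 1^\top R=0$ and $R\mathbf 1=e_b-e_a$. Let $C=W_c+\varepsilon R$, where $\varepsilon>0$ and $W_c$ is admissible on the core and close to $W$.

Use the quantities $J_0,\dots,J_N$ of (7), now with $x_0=x_a$, $x_{N+1}=x_b$, $p_0=\rho$ and $p_N=1-\sigma$, where $\rho,\sigma$ are small real numbers. Define

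$$
\widehat Wx=\begin{cases}Cx+\varepsilon(J_0e_a-J_Ne_b)&\text{on the core},\\ \varepsilon(J_k-J_{k-1})&\text{at new node }k.\end{cases}
$$

This matrix is admissible on the enlarged graph. Write $\widehat D=D_{\widehat W}$, which has degree $d=n+N-1$. Put $\chi=D_C$, and from now on define $\theta$ by $\det(zI+\varepsilon L)=z\theta(z)$.

By regularity, for small $\varepsilon$ we can choose $W_c$ as a smooth function of $(\chi,\varepsilon)$, equal to $W$ at $(z^{n-1},0)$. By Lemma 1, $p_1,\dots,p_{N-1}$ are smooth functions of $\theta$. Our parameters are thus $(\chi,\theta,\rho,\sigma)$, near the *base point* $(z^{n-1},z^{N-1},0,0)$. For $\rho=\sigma=0$, the matrix $\widehat W$ is block triangular, and

$$
\widehat D=z\chi\theta. \tag{13}
$$

The parameters $\rho$ and $\sigma$ add the terms $\varepsilon\rho(e_a-e_1)(e_a-e_1)^\top$ and $-\varepsilon\sigma(e_b-e_N)(e_b-e_N)^\top$.

Set

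$$
t_k=\frac{p_k}{p_k-1},\qquad r_k=t_1\cdots t_{k-1},\qquad S_\pm=\sum_{k=1}^N m_kr_k^{\pm1},
$$

and, for $\rho\sigma\ne0$, set $t=t_0\cdots t_N$.

At the new nodes, $\widehat Wx=0$ says that all $J_k$ are equal. After subtracting a constant from $x$, they vanish, and then $x_{k+1}=t_kx_k$. Likewise, $\widehat W^\top y=0$ says that all the numbers $(1-p_k)y_k+p_ky_{k+1}$ are equal. Hence, up to added constants, right and left null vectors satisfy

$$
x_k=x_at_0r_k,\qquad y_k=\frac{y_a}{t_0r_k},\qquad x_b=tx_a,\qquad y_b=\frac{y_a}{t}. \tag{14}
$$

The same computation shows that $1/r=(1/r_k)_k$ spans the left kernel of $T$. At the base point $L$ is a single nilpotent Jordan block, so $S_-=0$ there when $N\ge2$.

We will use two further facts.

**(F1)** Along a curve satisfying (9) with $\tau\ne0$, the $r_k$ are distinct for small $\delta>0$. Indeed, for $k<l$, the ratio $|r_l/r_k|=\prod_{k\le j<l}p_j/(1-p_j)$ has nonzero derivative by Lemma 1.

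**(F2)** For integers $0\le j<J$, the polynomial $\zeta^J+(-1)^j$ has a real monic factor of degree $j$ that is coprime to its cofactor, and whose roots have nonzero sum if $j\ge1$. Take the roots $e^{\mathrm i\pi(2k-j-1)/J}$ for $1\le k\le j$. Their sum is $\sin(j\pi/J)/\sin(\pi/J)$.

Recall also that multiplication of monic polynomials is a local diffeomorphism at coprime factors.

**Lemma 2.** *Let $a\ne b$ lie in a separated set $\mathcal B$, and let $N\ge1$. There is a regular $\widehat W$ for which active nodes remain active and $\mathcal B$ remains separated. If $N\ge2$, the union of $\mathcal B$ and the new nodes is separated.*

*Proof.* We fix a sufficiently small $\varepsilon$, subject to finitely many conditions that appear below.

*Step 1: the base point.* Here $C_Z$ has right and left null vectors $u^\varepsilon,v^\varepsilon$, which tend to $u,v$ as $\varepsilon\to0$. Since $C\mathbf 1=\varepsilon(e_b-e_a)$ and $v^\varepsilon_a\ne v^\varepsilon_b$, the vector $M^{-1}C\mathbf 1$ is outside the range of $C_Z$. So $\ker C$ is spanned by $u^\varepsilon$.

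A null vector of $\widehat W$ is constant on the new nodes. It follows that, modulo constants, the right and left kernels of $\widehat W$ are spanned by $(u^\varepsilon,0)$ and $(0,1/r)$. Since $a$ and $b$ are active, (5) gives

$$
\partial_\rho\widehat D(0)\ne0,\qquad \partial_\sigma\widehat D(0)\ne0. \tag{15}
$$

*Step 2: nearby singular matrices.* Put $t^*=u^\varepsilon_b/u^\varepsilon_a$, which stays away from $0$, $1$ and $\infty$ as $\varepsilon\to0$. Hold $\chi,\theta$ at their base values and impose $t=t^*$. This defines a smooth curve $\sigma=\sigma(\rho)$ through the base point, which we call the *test curve*. On it, (14) extends $u^\varepsilon$ to a nonconstant null vector, so $\widehat D(0)=0$.

Now approach the base point in any way with $\widehat D(0)=0$ and $(\rho,\sigma)\ne0$. By (13) and (15), $\rho/\sigma$ has a finite nonzero limit that does not depend on the approach. Comparison with the test curve gives $t\to t^*$.

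Eliminating the new nodes by (14) identifies the right and left kernels of $\widehat W$ with those of the core matrix

$$
W^+=C+\varepsilon(e_a-e_b)\big(\pi e_a+(1-\pi)e_b\big)^\top,\qquad \pi=\frac t{t-1}.
$$

This matrix has zero row and column sums. Its limit annihilates $u^\varepsilon$ and is $O(\varepsilon)$-close to $W$. The limit therefore has a one-dimensional kernel on $Z$, and a left null vector $v^+\in Z$ that tends to $v$ as $\varepsilon\to0$.

We can thus choose null vectors $x,y$ of $\widehat W$ that satisfy (14), and whose core parts converge to $u^\varepsilon$ and to $v^+$ plus a constant. Then $y_a=\pi(y_a-y_b)$ has a nonzero limit. Put $g=\lim x_ay_a$ and $P=\langle u^\varepsilon,v^+\rangle$. By (14),

$$
\langle\mathbf 1,x\rangle\to0,\qquad \langle x,y\rangle\to P+\nu g. \tag{16}
$$

If $n\ge3$, then $P\to0$ as $\varepsilon\to0$ by (6), while $g$ stays away from zero. If $n=2$, we may take $u^\varepsilon=v^+=(m_b,-m_a)$, and then $P>0$ and $g=m_am_b>0$. In both cases, for small $\varepsilon$,

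$$
P+\nu g\ne0,\qquad P+\frac{\mu\nu}{\mu+\nu}\,g\ne0. \tag{17}
$$

*Step 3: new coordinates.* On the test curve, the core part of $x$ is exactly $u^\varepsilon$. Hence $\langle\mathbf 1,x\rangle\langle\mathbf 1,y\rangle\to gS_+S_-$. This limit is $g\nu^2$ for $N=1$ and zero otherwise. By (17), the pairing $\langle x-\bar x\mathbf 1,y-\bar y\mathbf 1\rangle$ has a nonzero limit.

The vectors $x$ and $t_0y$ converge to nonconstant null vectors at the base point. So (5) shows that $\widehat D'(0)/\rho$ has a nonzero limit along the test curve, on which $\widehat D(0)=0$. Together with (15), this proves that $(\rho,\sigma)\mapsto(\widehat D(0),\widehat D'(0))$ has an invertible differential at the base point.

We can therefore replace $(\rho,\sigma)$ by the two lowest coefficients $(\gamma_0,\gamma_1)$ of $\widehat D-z\chi\theta$. By (13),

$$
\widehat D=z\chi\theta+\gamma_0+\gamma_1z+z^2(\gamma_0R_0+\gamma_1R_1),
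$$

where the polynomials $R_0,R_1$ depend smoothly on the parameters.

*Step 4: a regular matrix.* Substitute

$$
\chi(z)=\delta^{n-1}\tilde\chi(z/\delta),\quad \theta(z)=\delta^{N-1}\tilde\theta(z/\delta),\quad \gamma_0=\delta^d\tilde\gamma,\quad \gamma_1=(-1)^N\delta^{d-1},
$$

with $\tilde\chi,\tilde\theta$ monic. Then

$$
\delta^{-d}\widehat D(\delta\zeta)=\zeta\tilde\chi\tilde\theta+\tilde\gamma+(-1)^N\zeta+O(\delta),
$$

and the right side is smooth at $\delta=0$. At $\delta=0$ it equals $\zeta^d$ if $\tilde\gamma=0$ and $\tilde\chi\tilde\theta=\zeta^{d-1}+(-1)^{N-1}$. Choose this factorization by (F2), with $j=N-1$.

The Jacobian with respect to $(\tilde\chi,\tilde\theta,\tilde\gamma)$ is invertible. For small $\delta>0$, the implicit function theorem gives $\widehat D=z^d$ with an invertible Jacobian. So $\widehat W$ is regular. If $N\ge2$, then (9) holds with $\tau\ne0$.

*Step 5: its null vectors.* Step 2 applies as $\delta\to0$. By (6), (16) and (17),

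$$
\bar x\,\bar y=\frac{\langle x,y\rangle}{\mu+\nu}\to\frac{P+\nu g}{\mu+\nu}\ne0. \tag{18}
$$

Thus $\bar x\to0$ and $|\bar y|\to\infty$. On the core, $x$ tends to $u^\varepsilon$ and $y$ tends to $v^+$ plus a constant. So active nodes remain active and $\mathcal B$ remains separated.

Let $N\ge2$. Since $S_-\to0$, we have $t_0\bar y\to0$, and (18) gives $|\bar x/t_0|\to\infty$. By (14), the new nodes satisfy $x_k\ne\bar x$ and $y_k\ne\bar y$, so they are active. Their values differ from those on $\mathcal B$, because $x_k\to0$ and $|y_k|\to\infty$. They differ from each other by (F1). ∎

**Lemma 3.** *Let $n\ge3$, let $a=b$ be active, and let $N\ge2$. There is a regular $\widehat W$ for which all nodes are active and $\{a,1,\dots,N\}$ is separated.*

*Proof.* Take $\varepsilon=1$, so that $C=W_c$. Let $M_e$ and $\widehat T$ be the blocks of the mass matrix and of $\widehat W$ on the new nodes, and let $m=M_e\mathbf 1$.

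Split row $a$ of the enlarged determinant into its core part and its ear part. This gives

$$
z\widehat D\,\det M\det M_e=\det(zM+C)\det(zM_e+\widehat T)+\psi\phi. \tag{19}
$$

Here $\psi$ is the minor of $zM+C$ with row and column $a$ deleted, and $\phi$ is the determinant for the new cycle alone, with mass zero at $a$. Decomposing along $\mathbf 1$ and $Z$ gives

$$
\psi=(\chi/\mu+zG(z))\det M.
$$

At the base point, the polynomial $G$ satisfies $G(0)=\kappa u_av_a\ne0$. Adding all rows and columns of the cycle to row and column $a$ gives

$$
\phi=z\nu\det(zM_e+\widehat T)-z^2\,m^\top\operatorname{adj}(zM_e+\widehat T)\,m. \tag{20}
$$

In particular,

$$
\widehat D(0)\det M_e=(1+\nu/\mu)\,\chi(0)\det\widehat T. \tag{21}
$$

Now impose $t=1$, that is, $\prod_{k=0}^Np_k=\prod_{k=0}^N(p_k-1)$. On this hypersurface, $\sigma$ is a smooth function of the other parameters and vanishes when $\rho=0$. For $\rho\ne0$, the matrix $\widehat W$ has the null vectors

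$$
x=(\mathbf 1,\ t_0r),\qquad y=(\mathbf 1,\ 1/(t_0r)). \tag{22}
$$

So $\xi=\mathbf 1-t_0r$ and $\eta=1/r-t_0\mathbf 1$ are right and left null vectors of $\widehat T$. Near the base point, $\operatorname{adj}\widehat T=\kappa_1\xi\eta^\top$ with $\kappa_1$ bounded away from zero. By (20), $z^2$ divides $\phi$, and the coefficient of $z^2$ is

$$
\kappa_1\big(\nu\langle\xi,\eta\rangle-\langle\mathbf 1,\xi\rangle\langle\mathbf 1,\eta\rangle\big)=\kappa_1t_0(S_+S_--\nu^2).
$$

Also, $\phi$ has degree at most $N$. It vanishes for $\rho=0$, because column $a$ of the cycle matrix is then zero. Hence $\phi=\rho z^2E(z)\det M_e$, where $E$ is smooth in the parameters, $\deg E\le N-2$, and $E(0)\ne0$ at the base point.

Write $\det(zM_e+\widehat T)=z\theta_1\det M_e$, and put $\theta_2=\theta_1+\rho E/\mu$. This polynomial is monic and equals $\theta+O(\rho)$. So $(\chi,\theta_2,\rho)$ are coordinates on the hypersurface, and (19) becomes

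$$
\widehat D/z=\chi\theta_2+\rho z\,GE.
$$

Rescale $\chi$ and $\theta_2$ as in Step 4. Set $\rho=c\delta^{d-2}$, where $c\,G(0)E(0)=(-1)^{N-1}$ at the base point. At $\delta=0$, the equation $\widehat D=z^d$ becomes

$$
\tilde\chi\tilde\theta_2=\zeta\,(\zeta^{d-2}+(-1)^N).
$$

Let $\tilde\theta_2$ be $\zeta$ times the factor from (F2) with $j=N-2$. It is coprime to $\tilde\chi$, so the implicit function theorem gives a solution for small $\delta>0$, with $\chi(0)\ne0$.

At this solution, variations within the hypersurface generate all coefficient changes with zero constant term. Moreover, $\partial_\sigma\det\widehat T=-\kappa_1\xi_N\eta_N\ne0$, so by (21) varying $\sigma$ changes the constant term. Thus $\widehat W$ is regular.

In (22), $x_iy_i=1$ at every node, so (6) gives $\bar x\bar y=1$. As $\delta\to0$, each $x_i$ tends to $0$ or $1$, whereas $\bar x\to\mu/(\mu+\nu)$. Hence all nodes are active.

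Finally, the $r_k$ are distinct. For $N=2$ they have opposite signs. For $N\ge3$ we have $\rho=O(\delta^2)$, so (F2) gives (9) with $\tau\ne0$, and (F1) applies. By (22), the cycle is separated. ∎

#### 3) Building the graph

Every block of a bridgeless graph is 2-connected and has at least three nodes. Start with a single edge, containing a cut node of $\mathcal G$ if there is one. On this edge $W=0$ is regular, and the two ends form a separated set.

Suppose that the nodes included so far from some block form a separated set $\mathcal B$ with $|\mathcal B|\ge2$. We complete the block as follows. As long as it contains an ear with distinct ends in $\mathcal B$ and $N\ge2$, attach that ear by Lemma 2 and enlarge $\mathcal B$.

When this stops, no two remaining nodes of the block are adjacent. Otherwise Menger's theorem would give two disjoint paths from them to $\mathcal B$, and hence another such ear. Each remaining node therefore has two neighbors in $\mathcal B$. Attach these nodes one at a time by Lemma 2 with $N=1$.

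To begin another block, choose one that meets the current graph at an active node $a$. Take a cycle in it through $a$. If the block has other cut nodes, choose the cycle to pass through one of them too. Attach the cycle by Lemma 3, and complete the block as above.

An active attachment node is always available while blocks remain. If the block just completed has a cut node leading to an untreated block, then we put one such node on its initial edge or cycle, and that node is still active. Otherwise, all attachment nodes were present at the last use of Lemma 3, so all are active.

We end with a regular matrix on a spanning subgraph of $\mathcal G$. Giving the unused edges weight zero completes the proof. ∎

### B. Proof of Theorem 2

Assume $q<1$. Summing the rows and columns on one side of a bridge shows that its two weights are equal. They are nonzero, since otherwise $W$ would have two independent null vectors.

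Number the path nodes $1,\dots,\ell$, and let $S$ be the principal submatrix of $W$ on $2,\dots,\ell-1$. It is symmetric, tridiagonal and irreducible, so its eigenvalues are simple. Let $W_0$ be the principal submatrix on the $n_0$ nodes off the path.

For real $z$ outside the spectrum of $W_0$, let $Y(z)$ be the Schur complement of $W-zI$ onto the path. The path separates the graph, so the elimination changes only the first and last diagonal entries. Thus $Y(z)$ is symmetric and contains $S-zI$ as a principal submatrix.

On an interval containing no eigenvalue of $W$ or $W_0$, the inertia of $Y(z)$ is constant. By Cauchy interlacing, $S$ has at most two eigenvalues in that interval.

The only real eigenvalue of $W$ outside $[1-q,1+q]$ is zero. Zero and the real eigenvalues of $W_0$ cut the complement of this interval into at most $n_0+3$ open intervals, at no more than $n_0+1$ points. Hence $S$ has at most

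$$
2(n_0+3)+(n_0+1)=3n_0+7
$$

eigenvalues outside $[1-q,1+q]$.

Let $h=\lfloor(\ell-1)/(3n_0+8)\rfloor$. The claim is trivial for $h\le5$. Otherwise, choose $3n_0+8$ mutually nonadjacent segments of $h-1$ nodes among $2,\dots,\ell-1$. Their principal submatrix is block diagonal. By interlacing, some block has all its eigenvalues in $[1-q,1+q]\subset[0,2]$.

The quadratic form of this block is $\sum_{k=0}^{h-1}w_k(x_k-x_{k+1})^2$ with $x_0=x_h=0$. Its diagonal entries lie in $[0,2]$, and its off-diagonal entries have modulus at most one. So every $w_k\le3$. Testing with $x_k=\sin(k\pi/h)$ gives

$$
1-q\le3\pi^2/h^2\le30/h^2.\qquad∎
$$

### C. Proof of Theorem 3

The characteristic polynomial of (3) is

$$
\Phi_Q(\alpha,\beta)=\det\big((z-1)(zI-\beta)+z\alpha Q\big).
$$

Identify the real monic polynomials of degree $2s$ with $\mathbf R^{2s}$. We show that $\Phi_Q:\mathbf R^{2s}\to\mathbf R^{2s}$ is proper and has nonzero Brouwer degree. It is then surjective.

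Let $Q_t=(1-t)I+tQ$ for $t\in[0,1]$. Divide row $j$ of the matrix defining $\Phi_{Q_t}$ by $(1+\alpha_j^2+\beta_j^2)^{1/2}$. The row becomes

$$
(z-1)(c_jz-b_j)e_j^\top+za_je_j^\top Q_t,\qquad a_j^2+b_j^2+c_j^2=1.
$$

For any unit vectors $(a_j,b_j,c_j)$, these rows have a determinant that is not the zero polynomial. A row with $a_j=0$ is a nonzero polynomial times $e_j^\top$, and we expand along all such rows. At $z=1$, the remaining determinant is the product of the nonzero $a_j$ and a principal minor of $Q_t$. That minor is positive.

By compactness, there is a $c>0$ such that the full coefficient vector satisfies

$$
\|\Phi_{Q_t}(\alpha,\beta)\|\ge c\prod_{j=1}^s(1+\alpha_j^2+\beta_j^2)^{1/2}
$$

for all $t,\alpha,\beta$. The homotopy is therefore proper, and $\Phi_Q$ has the same degree as

$$
\Phi_I(\alpha,\beta)=\prod_{j=1}^s\big(z^2+(\alpha_j-1-\beta_j)z+\beta_j\big).
$$

Up to an affine change of coordinates, $\Phi_I$ multiplies $s$ arbitrary real monic quadratics. The polynomial $\prod_{j=1}^s(z^2+j)$ has exactly $s!$ preimages, one for each ordering of its irreducible factors. These factors are coprime, so the Jacobian is nonsingular at each preimage.

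Exchanging two quadratics exchanges two pairs of coordinates, which preserves orientation. All the Jacobian determinants therefore have the same sign, and the degree is $\pm s!\ne0$. ∎
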